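# Exponential Lower Bounds for KPALM and ε-KPALM in the Plane under Every Choice of the Proximal Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** KPALM and ε-KPALM are proximal clustering algorithms that leave one parameter per point and per iteration to the user. We show that this freedom cannot yield a polynomial worst-case bound. For each algorithm we construct $m$ distinct points of $\mathbb Z^2$, with $O(m)$-bit coordinates, and a starting partition into $\Theta(m)$ clusters from which every choice of the parameters needs $2^{\Omega(m)}$ iterations to reach a critical point. For ε-KPALM one dataset serves all $0<\varepsilon\le1$. It also gives an exponential lower bound for Cooper's location–allocation method.

## 1 Introduction

Center-based clustering divides points $a^1,\dots,a^m$ into $k$ groups and represents each group by a center. The usual algorithms alternate between reassigning the points and moving the centers, and settle for a critical point. This work concerns how long that takes.

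The thesis [1] applies the PALM methodology [3] to clustering; see also [9]. Each point may split a unit of mass among the clusters. The reassignment of point $i$ at iteration $t$ is damped by a proximal parameter $\alpha_i(t)>0$. This gives KPALM for the squared Euclidean distance and ε-KPALM for the smoothed Euclidean distance. The thesis proves convergence without bounding the number of iterations, and its experiments show that speed depends strongly on the parameters. We ask whether well-chosen parameters can guarantee polynomially many iterations.

The closest earlier results are the following.

(i) *The k-means method.* Improving on Arthur and Vassilvitskii [2], Vattani [10] showed that k-means can take $2^{\Omega(m)}$ iterations in the plane. His proof follows one trajectory, in which all misassigned points move entirely and simultaneously.

(ii) *The Hartigan–Wong method.* Manthey and van Rhijn [7] found an exponentially long improving sequence on the line. Manthey et al. [6] found instances, of unbounded dimension, on which every improving sequence to a local optimum is exponentially long. That method moves whole points and has a stricter notion of local optimum.

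(iii) *The Euclidean norm.* Cooper's method [4] alternates nearest-center assignment with geometric medians. We know of no published superpolynomial lower bound for it.

These results do not answer the question. Very small parameters imitate k-means, and very large ones are trivially slow. But the user may also nearly freeze selected points, or move only part of their mass, and a lower bound must withstand every such strategy.

For each algorithm and each $N$ we construct $O(N)$ unweighted planar points and a starting partition into $3N+2$ clusters. From this start no choice of parameters reaches a critical point in fewer than $2^{N-1}$ iterations, even if the choice uses full knowledge of the data. For KPALM, the objective meanwhile stays a constant factor above its value at the only reachable critical point. The coordinates have $O(N)$ bits, and we make no claim about random starts. Nor do the bounds prevent a stationarity residual from becoming small early, as it must for k-means [8].

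From Vattani we take the idea of a chain of geometrically scaled gadgets, each of which restarts the next smaller one twice by lending points to one of its clusters. The new difficulty is that a fractional restart can be left incomplete. Our gadgets therefore verify each restart to exponentially small precision, and we show that the error grows by only a constant factor per gadget.

**Outline of the paper.** Section 2 gives three conditions that imply an exponential lower bound. Sections 3 and 4 verify them for KPALM and ε-KPALM. Section 5 returns to hard assignments.

## 2 The Algorithms and a General Lower Bound Scheme

### 2.1 The Algorithms

Let $\Delta$ be the unit simplex of $\mathbb R^k$. For $z=(w,x)\in\Delta^m\times\mathbb R^{2k}$ the objective is

$$\Psi(z)=\sum_{i=1}^m\sum_{l=1}^k w^i_l\,d(x^l,a^i).$$

Here $d(\xi,a)=\|\xi-a\|^2$ for KPALM and $d(\xi,a)=(\|\xi-a\|^2+\varepsilon^2)^{1/2}$ for ε-KPALM. Let $x(w)$ minimize $\Psi(w,\cdot)$; it is unique in all cases below. Call $w$ *stable* if every point has mass only at its nearest centers in $x(w)$. Then $(w,x)$ is critical exactly when $x=x(w)$ and $w$ is stable.

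> **KPALM and ε-KPALM**
>
> (1) Assignment: choose $\alpha_i(t)>0$ and project onto $\Delta$:
> $$w^i(t+1)=P_\Delta\Big(w^i(t)-\alpha_i(t)^{-1}\big(d(x^l(t),a^i)\big)_{l\le k}\Big).$$
>
> (2) Centers: KPALM sets $x(t+1)=x(w(t+1))$. ε-KPALM takes one Weiszfeld step $x^l(t+1)=\mathcal T^l(w(t+1),x^l(t))$, where
> $$\mathcal T^l(w,\xi)=\frac{\sum_i w^i_l\,a^i/d(\xi,a^i)}{\sum_i w^i_l/d(\xi,a^i)}.$$

By [1, Sections 2–4], both algorithms converge to a critical point if the parameters lie in a compact subset of $(0,\infty)$ and the cluster masses stay bounded away from zero. We use this only to identify the limit.

Call an assignment step *monotone* if it has the following property. Whenever all centers in a set are strictly nearer to $a^i$ than all centers outside it, the mass of $a^i$ on that set does not decrease.

**Lemma 2.1.** *Step (1) is monotone for all positive parameters.*

*Proof.* The projection has the form $w_l^+=\max\{0,w_l-(d_l-c)/\alpha\}$ for some $c$. If $d_l\le c$ throughout the set, no coordinate in the set decreases. Otherwise $d_l>c$ outside the set, and no coordinate there increases. □

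### 2.2 A Counter Made of Clusters

Fix $N\ge1$ and $\lambda=1000$. The $3N+2$ clusters are the *hubs* $H_0,\dots,H_N$, the *relays* $R_0,\dots,R_N$ and the *sinks* $S_1,\dots,S_N$.

The points are *anchors* and *tokens*. An anchor has one admissible cluster. Each level $j=1,\dots,N$ has 41 tokens, in nine groups ordered as

$$A_0,B_0,C_0,D_0,\quad A_1,B_1,C_1,D_1,\quad E.$$

The groups with subscript $p$ form *period* $p$. The admissible clusters of a token of level $j$ are its hub $H_j$ and the destinations in the table below. Let $\Omega\subset\Delta^m$ be the face on which all mass is in admissible clusters.

For $w\in\Omega$, let $h_j$, $y_j$ and $s_j$ be the mass that level $j$ has outside $H_j$, in $H_{j-1}$ and in $S_j$, respectively. Set $h_0=y_{N+1}=0$. For period $p$ write $h=h_j-20p$, $s=s_j-12p$ and $y=y_j$.

| Group | Size | Destination | Model gain |
|---|---|---|---|
| $A_p$ | 1 | $H_{j-1}$ | $h+y+1$ |
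| | | $S_j$ | $h+s-3$ |
| $B_p$ | 1 | $H_{j-1}$ | $h+y-2$ (tight) |
| | | $S_j$ | $h+s-6$ |
| $C_p$ | 10 | $S_j$ | $h+s-2$ (tight) |
| $D_p$ | 8 | $R_{j-1}$ | $h-12$ (tight) |
| $E$ | 1 | $R_j$ | $h_j-39$ |

The last destination listed for a group is its *final* cluster. Let $w^*\in\Omega$ put every token in its final cluster.

The intended behavior is as follows. Token $A_p$ enters the lower hub, which draws the lower level back into that hub. Token $B_p$ follows once this reset is complete. Group $C_p$ enters the sink and draws $A_p$ and $B_p$ after it, which releases the lower level. Group $D_p$ waits until the lower level has finished.

Each group $G$ of level $j$ has a *reference state* $w^G$. In it the earlier groups of level $j$ are final and all other tokens are at their hubs, with three exceptions:

- for $G=B_p$, the token $A_p$ is in $H_{j-1}$;
- for $G=C_p$, both $A_p$ and $B_p$ are in $H_{j-1}$;
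- for $G=D_p$ and $j\ge2$, the token $E$ of level $j-1$ is in $R_{j-1}$.

The tight model gain of $G$ vanishes at $w^G$.

Given units $\omega_j>0$, the *gain* of a token $a$ of level $j$ toward a destination $T$ is

$$g=\big(d(x^{H_j},a)-d(x^T,a)\big)/\omega_j .$$

A *history* is any sequence $w(t)\in\Omega$, $t\in\mathbb Z$, that is constant for $t\le0$. Its centers equal $x(w(0))$ for $t\le0$ and then follow the center update. Constant sequences are histories.

The following conditions involve constants $\mu\in[0,1)$, $\kappa\in[1/2,1]$ and $\Gamma\ge1$, all independent of $N$, and a margin $0<\eta\le0.01$. The constant $\mu$ measures how much the centers lag. It is $0$ for KPALM, and we put $0^0=1$.

**(L1) Confinement.** In every history, each point is always strictly nearer to all its admissible centers than to any other center.

**(L2) Response.** For every history, every $w^\circ\in\Omega$, and every token $a^i$ of level $j$ admissible for a cluster $P$,

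$$\frac{d(x^P(w^\circ),a^i)-d(x^P(t),a^i)}{\omega_j}=\sum_{i'}\sum_{r\ge0}q_r\,\big(w^{i'}_P(t-r)-w^{\circ i'}_P\big),$$

where $i'$ runs over the tokens admissible for $P$. The coefficients may depend on all these data, but

$$\Gamma^{-1}\mu^{1.1r}\le q_r\le\Gamma\mu^{0.9r},\qquad \sum_{r\ge0}\big|q_r-q^*(1-\mu)\mu^r\big|\le10^{-4}.$$

Here $q^*=b_P$ if $i'$ has level $j$, and $q^*=b_P\kappa\lambda^{\pm1}$ if it has level $j\pm1$. The factor $b_P$ is $\lambda^{-2}$ for relays and $1$ otherwise.

**(L3) Calibration.** At the centers $x(w^G)$, each gain of each token of $G$ exceeds its model value at $w^G$ by a number in $[\eta/2,2\eta]$.

We assume these conditions for the rest of the section.

Suppose $G$ has a tight gain toward $T$. Relative to $w^G$, its *favorable deviation* $f_G$ is the mass removed from $H_j$ plus the mass added to $T$, counted token by token. Its *unfavorable deviation* $u_G$ is the mass added to $H_j$ plus the mass removed from $T$. At most 45 tokens are admissible for a cluster, so both deviations are at most 90.

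Let $\mathrm{out}(G)$ be the mass of $G$ and the later groups outside $H_j$. Let $\mathrm{in}(G)$ be the mass of the earlier groups in $H_j$. Then

$$f_G\le2\,\mathrm{out}(G)+f'_G,\qquad u_G=y_{j+1}+\mathrm{in}(G)+u'_G,\tag{2.1}$$

with the following extra terms.

| $G$ | $f'_G$ | $u'_G$ |
|---|---|---|
| $B_p$ | mass of $A_0,B_0$ in $H_{j-1}$, if $p=1$ | $h_{j-1}$ plus the mass of $A_p$ outside $H_{j-1}$ |
| $C_p$ | mass of $A_p,B_p$ in $S_j$ | mass of $A_0,B_0,C_0$ outside $S_j$, if $p=1$ |
| $D_p$ | $0$ | mass outside $R_{j-1}$ of the lower level's $E$ (if $j\ge2$) and of $D_0$ (if $p=1$) |

For a function $f$ of time with values in $[0,90]$, define its *average* and its *bracket* by

$$\bar f(t)=(1-\mu)\sum_{r\ge0}\mu^rf(t-r),\qquad [f](t)=\sup_{r\ge0}\mu^{1.1r}f(t-r).$$

Both equal $f(t)$ when $\mu=0$. The bracket is subadditive and satisfies

$$f(t)\le[f](t)\le\max\{[f](t-1),f(t)\}.\tag{2.2}$$

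For $\mu>0$ we have $f(t-r)\le90^{1/4}[f](t)^{3/4}\mu^{-0.825r}$. Hence, for every $\mu$,

$$\bar f(t)\le\sum_{r\ge0}\mu^{0.9r}f(t-r)=O\big([f](t)^{3/4}\big).\tag{2.3}$$

Fix $\delta\in(0,10^{-5}]$, depending only on $\mu$, such that $[f]\le\delta$ implies $\bar f\le10^{-5}$. A mass with bracket at most $\delta$ is called *negligible*.

**Lemma 2.2 (Estimates of the gains).** *In every history,*

$$\big|g(t)-(\text{model gain at the averaged masses})+\kappa\lambda\bar y_{j+1}(t)\big|\le0.1.\tag{2.4}$$

*In particular, for $A_p$ and $B_p$ the gain toward $S_j$ minus the gain toward $H_{j-1}$ is within $0.2$ of $\bar s-\bar y-4$. A tight gain of $G$ also satisfies*

$$g(t)\le2\eta+\Gamma\sum_{r\ge0}\mu^{0.9r}f_G(t-r)-\Gamma^{-1}[u_G](t),\tag{2.5}$$

*and it is positive in a constant history with $u_G=0$.*

*Proof.* Apply (L2) with $w^\circ=w^G$ to the hub and to the destination, subtract, and use (L3). The two-sided bounds on $q_r$ give the claims about tight gains.

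For (2.4), replace each $q_r$ by $q^*(1-\mu)\mu^r$, at a total cost of at most $90\cdot10^{-4}$. Two kinds of terms are then missing from the model. The effect of level $j-1$ on $H_{j-1}$ is at most $41/\lambda$. The effect at a relay is at most $(16\lambda+1)/\lambda^2$. Together with $2\eta$, these errors are below $0.1$. □

**Lemma 2.3 (A tight gain certifies its reference state).** *There is $K\ge2$, depending only on $\mu$ and $\Gamma$, with the following property. Let $\eta\le\rho\le1$ and $t'\le t$. Suppose that $u_G(t')\ge1/2$, that $[f_G]\le3\rho$ on $[t',t]$, and that a tight gain of $G$ is nonnegative at time $t$. Then $[u_G](t)\le K\rho$.*

*Proof.* For $\mu=0$ this follows from (2.5). Otherwise put $\xi=\mu^{t-t'}$. Split the sum in (2.5) at time $t'$ and apply (2.3) to the older part. This gives

$$\tfrac12\xi^{1.1}\le[u_G](t)=O\big(\rho+\xi^{0.9}\rho^{3/4}\big).$$

Thus $\xi^{1.1}=O(\rho^{3/4})$, so $\xi^{0.9}=O(\rho^{1/2})$. The right side is therefore $O(\rho)$. □

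### 2.3 There Is No Earlier Place to Stop

**Proposition 2.1 (Uniqueness of the stable state).** *The only stable state in $\Omega$ is $w^*$.*

*Proof.* The state $w^*$ is stable by (L1) and (2.4). Let $w\in\Omega$ be stable, and regard it as a constant history. A token with a positive gain has no mass at its hub. All model gains are below $100$, so (2.4) gives

$$y_{j+1}\ge1\ \Longrightarrow\ h_j=0.\tag{2.6}$$

We prove by induction on $j$ that $y_{j+1}=0$ forces level $j$ to be final. Take $p=0,1$ in turn, with any earlier period already final. Then $h\ge s\ge0$.

Token $A_p$ has a positive gain, so it has left the hub. If it has mass in $S_j$, then $s\ge3.8$, and $B_p$ has a positive gain toward $S_j$. Otherwise $A_p$ lies entirely in $H_{j-1}$. Then $h_{j-1}=0$ by (2.6), so $u_{B_p}=0$. In either case $B_p$ has left the hub.

Now $u_{C_p}=0$, so $C_p$ is final. Hence $s-y-4\ge10-4-4=2$, and $A_p,B_p$ are final too.

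If $y_j=0$, the induction hypothesis gives $u_{D_p}=0$; for $j=1$ no hypothesis is needed. If $y_j>0$, then $p=0$ and one of $A_1,B_1$ has a nonnegative gain toward $H_{j-1}$. Since $y_j\le2$, this forces $h_j\ge16.9$, so $D_0$ has a positive gain. In either case $D_p$ is final.

After both periods $h_j\ge40$, so $E$ is final. This completes the induction. Finally, $y_{N+1}=0$, and a final level $j$ has $y_j=0$. Thus every level is final. □

### 2.4 Every Run Contains Two Smaller Runs

Fix a history whose steps from time $0$ on are monotone. An interval $[t_0,t_1]$ of nonnegative times is a *$\rho$-run of level $j$* if

(a) $[h_j](t_0)\le\rho$;

(b) at time $t_1$ the token $E$ of level $j$ has mass at least $1/2$ in $R_j$;

(c) if $[y_{j+1}]\le\delta/2$ at some time of the interval, then $[y_{j+1}]\le\delta$ from that time until $t_1$.

Consider such a run with $\eta\le\rho\le\delta$, and write $Z=H_{j-1}$ and $S=S_j$. A token is *held* when all its gains are negative. Let $\tau(G)$ be the first time $t\ge t_0$ at which some token of $G$ or of a later group is not held. These times are nondecreasing in the order of the groups. By (a) and (b) they are less than $t_1$. Monotonicity and (2.2) give

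$$[\mathrm{out}(G)]\le\rho\quad\text{on }[t_0,\tau(G)].\tag{2.7}$$

We repeatedly say that a bound on a mass *persists*. This always means the following induction on time. The bound determines an order of the centers through (2.4). Monotonicity then prevents the mass from growing, and (2.2) preserves the bound on its bracket.

**Lemma 2.4 (Order of departures).** *The following hold for $p=0,1$.*

*(i) On $[t_0,\tau(C_p)]$, the mass of $A_p,B_p$ in $S$ has bracket at most $\rho$, and their gains toward $S$ are negative.*

*(ii) For $G\in\{B_p,C_p,D_p\}$, some tight gain of $G$ is nonnegative at $\tau(G)$.*

*(iii) For $G\in\{B_0,C_p,D_p\}$, we have $[u_G](\tau(G))\le K\rho$. In particular, $[y_{j+1}](\tau(B_0))\le K\rho$.*

*Proof.* (i) The bound holds at $t_0$. While it holds, (2.7) gives $\bar h\le2.01$ and $\bar s\le0.01$. Then $S$ is strictly the farthest admissible center for both tokens, so the bound persists.

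(ii) We use (2.4) and (2.7). Up to time $\tau(D_1)$ we have $\bar h_j\le32.01$, so $E$ is held. Up to time $\tau(D_0)$ we have $\bar h_j,\bar s_j\le12.01$ and $\bar y\le2.01$, so period 1 is held. Up to time $\tau(C_p)$ we have $\bar h\le2.01$, so $D_p$ is held. Up to time $\tau(B_p)$ we have $\bar h\le1.01$ and $\bar s\le0.01$, so $C_p$ is held.

These statements include the endpoints. At $\tau(G)$ a token of $G$ itself therefore has a nonnegative gain. By (i), this gain is the tight one.

(iii) Apply Lemma 2.3 with $t'=t_0$. By (2.1), (2.7) and (i), we have $[f_G]\le3\rho$. Also $u_G(t_0)\ge1/2$, since $A_0$ is then almost entirely at the hub. □

**Proposition 2.2 (Doubling).** *Let $j\ge2$, $\rho\ge\eta$ and $K^4\rho\le\delta/2$. Every $\rho$-run of level $j$ contains two $K^4\rho$-runs of level $j-1$ with disjoint interiors.*

*Proof.* By Lemma 2.4(iii) and (c), $y_{j+1}$ is negligible on $[\tau(B_0),t_1]$. There every gain is within $0.11$ of its averaged model gain.

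Put $\rho_0=\rho$ and $\rho_1=K^3\rho$. We show that $I_p=[\tau(B_p),\tau(D_p)]$ is a $K\rho_p$-run of level $j-1$, first for $p=0$ and then for $p=1$. The case $p=0$ will also give the following fact, which is used for $p=1$.

$(\ast)$ There is $t^*\in I_0$ such that on $[t^*,t_1]$ the mass of $A_0,B_0$ outside $S$ has bracket at most $\rho_1$.

*Step 1: the endpoints of $I_p$.* We claim that

$$[u_{B_p}](\tau(B_p))\le K\rho_p.\tag{2.8}$$

For $p=0$ this is Lemma 2.4(iii). For $p=1$ apply Lemma 2.3 with $\rho_1$ and $t'=t^*$. Its bound on $[f_{B_1}]$ follows from (2.7) and $(\ast)$. Moreover $u_{B_1}(t^*)\ge1/2$, because $A_1$ is still almost entirely at the hub.

Since $h_{j-1}\le u_{B_p}$, condition (a) holds for $I_p$. Condition (b) follows from Lemma 2.4(iii) for $D_p$.

When $p=1$, (2.8) also makes the hub mass of period 0 negligible. This persists, since $\bar h_j\ge19.99$ makes all gains of period 0 positive. Together with $(\ast)$, this gives the following on $[\tau(B_p),t_1]$, for either $p$. Up to an error of $0.01$, $\bar h$ is at least the averaged mass of period $p$ outside the hub, and $\bar s$ is at least its averaged mass in $S$.

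*Step 2: the lower hub stays occupied.* On $[\tau(B_p),\tau(C_p)]$, token $A_p$ has a positive gain toward $Z$ and a negative gain toward $S$. By (2.8), its mass in $Z$ stays above $1/2$.

At $\tau(C_p)$, the mass of $A_p,B_p$ outside $Z$ has bracket at most $2K\rho$, by Lemma 2.4(i) and (iii). Let $\psi$ be the mass of $C_p$ in $S$. Its average is at most $0.01$ at $\tau(C_p)$. By Lemma 2.4(iii), it is at least $9.99$ at $\tau(D_p)$. Let $\sigma$ be the first time between these at which $\bar\psi\ge5$.

Before $\sigma$, as long as the bound $2K\rho$ holds, we have

$$\bar h\ge1.98,\qquad\bar y\ge1.99,\qquad\bar s\le5.02.$$

Then $Z$ is the unique nearest center of $A_p$ and $B_p$. The bound therefore persists up to and including $\sigma$. In particular,

$$y_j\ge1/2\quad\text{on }[\tau(B_p),\sigma].\tag{2.9}$$

*Step 3: nothing returns to the hub.* Since $\bar\psi(\sigma)=\mu\bar\psi(\sigma-1)+(1-\mu)\psi(\sigma)$, we have $\psi(\sigma)\ge5$. Thus at time $\sigma$ we have $\psi,\bar\psi\ge5$, and the hub mass of $A_p,B_p$ has bracket at most $2K\rho$.

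These bounds imply $\bar h\ge6.98$ and $\bar s\ge4.99$. All gains of $A_p,B_p,C_p$ are then positive, so their hub masses cannot grow. Hence the bounds hold on all of $[\sigma,t_1]$.

*Step 4: once vacated, the lower hub stays vacated.* Suppose $[y_j](t)\le\beta\le\delta/2$ for some $t\in I_p$. By (2.9), $t>\sigma$. By Step 3, the mass of $A_p,B_p$ outside $S$ has bracket at most $\beta+2K\rho\le\delta$ at time $t$.

While this holds, $\bar s\ge6.98$ and $\bar y\le2.01$. Then $S$ is the unique nearest center of both tokens, so the bound persists until $t_1$.

On $[t,\tau(D_p)]$, the contribution of the other period to $y_j$ has bracket at most $\rho_p$, by (2.7) or $(\ast)$. On that interval, therefore,

$$[y_j]\le\delta/2+2K\rho+\rho_p\le\delta.$$

This is condition (c), so $I_p$ is a $K\rho_p$-run.

*Step 5: proof of $(\ast)$.* Apply Lemma 2.4(iii) to the $K\rho$-run $I_0$ of level $j-1$. It gives $t^*\in I_0$ with $[y_j](t^*)\le K^2\rho$. Step 4 with $p=0$ and $\beta=K^2\rho$ now gives $(\ast)$, because $K^2+2K\le K^3$.

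Finally, $\tau(D_0)\le\tau(B_1)$, so the two runs have disjoint interiors. □

**Theorem 1.** *Assume (L1)–(L3) with $\eta\le\delta K^{-4N}/2$. Start with every token at its hub and $x(0)=x(w(0))$, and take arbitrary monotone assignment steps. Then:*

*(i) $w(t)\in\Omega$ for all $t$.*

*(ii) For $t<2^{N-1}$, the token $E$ of level $N$ has more than half its mass at its hub. In particular, $w(t)$ is not stable and $\|w(t)-w^*\|>1/2$.*

*(iii) If $w(t)\to w^*$, then $\sum_t\|w(t+1)-w(t)\|\ge2^{N-3}$.*

*Proof.* Part (i) follows by induction from (L1) and monotonicity. If the top token $E$ has mass at least $1/2$ in $R_N$ at time $t$, then $[0,t]$ is an $\eta$-run of level $N$. By Proposition 2.2 it contains $2^{N-1}$ runs of level 1 with disjoint interiors, each with $\rho\le\delta$. In each of them one coordinate of $w$ changes by at least $1/4$. This proves (ii) and (iii). □

## 3 Lower Bound: The Squared Euclidean Norm

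### 3.1 A Planar Layout

The layout is shared by both algorithms. Each cluster receives a *site*, denoted by the same letter. For a small $\theta>0$ put

$$H_j=\lambda^j(1,2),\qquad R_j=\lambda^j(1,-2-\theta),\qquad S_j=\lambda^jS_0,\qquad V_j=\lambda^j(v,0),$$

where $v=\frac52(1+1/\lambda)$. The point $S_0$ lies in the upper half-plane, has first coordinate $2/(\lambda+1)$, and satisfies $\|S_0\|^2=5/\lambda$. The points $V_j$ are not sites; the tokens of level $j$ will lie near $V_j$. Put $\varrho^2=v^2-5/\lambda$.

**Lemma 3.1 (Base points).** *For small $\theta$, each group of level $j$ has a base point $V_j+O(\theta\lambda^j)$ that is equidistant from its admissible sites. Every other site $P$ is farther by at least $c_\theta\max\{\lambda^j,\|P\|\}$, where $c_\theta>0$ depends only on $\theta$.*

*Proof.* Allow all integer indices, and rescale so that $j=0$. For $P=(P_1,P_2)$ let

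$$\pi(P)=\|P-V_0\|^2-\varrho^2=\|P\|^2-2vP_1+5/\lambda.$$

Direct substitution gives

$$\pi\big(c(1,\pm2)\big)=5(c-1)(c-1/\lambda),\qquad\pi(cS_0)=(5/\lambda)(c-1)^2.$$

For $\theta=0$, the five sites $H_0,H_{-1},S_0,R_{-1},R_0$ therefore lie on the circle of radius $\varrho$ about $V_0$. Every other site lies outside it by at least a constant times $\max\{1,\|P\|\}$. So it suffices to compare these five.

For $\theta>0$ we have $\pi=\vartheta\zeta$ on the five sites. Here $\vartheta=4\theta+\theta^2$, and $\zeta$ takes the values $0,0,0,\lambda^{-2},1$ in the order listed. For any affine function $\chi$, the point $a=V_0-\vartheta\nabla\chi/2$ satisfies

$$\|a-P\|^2=\text{const}+\vartheta\big(\zeta(P)+\chi(P)\big)$$

on these sites. We need $\zeta+\chi$ to vanish on the admissible sites and to be positive on the rest. The following choices do this, with gradients bounded as $\theta\to0$.

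- For $\{H_0,H_{-1},S_0\}$, take $\chi=0$.
- For $\{H_0,S_0\}$, take a small affine function that vanishes at both sites and is positive at $H_{-1}$.
- For $\{H_0,R_{-1}\}$, start with $\chi=(P_2-2P_1)/(\lambda(4+\theta))$. Then $\zeta+\chi$ vanishes at $H_0,H_{-1},R_{-1}$ and is positive at $S_0,R_0$. Add a small affine function that vanishes at $H_0,R_{-1}$ and is positive at $H_{-1}$.
- For $\{H_0,R_0\}$, take $(P_2-2)/(4+\theta)$ plus a large multiple of $1-P_1$. □

We need two more facts about the layout. Distinct sites $P,P'$ are at distance at least a constant times $\max\{\|P\|,\|P'\|\}$. Also, for $\theta=0$, the directions from $H_j$ to $V_j$ and to $V_{j+1}$ make an angle with cosine

$$\kappa_0=\frac{(v-1)(\lambda v-1)+4}{\lambda\varrho^2}\in(0.6,0.61).\tag{3.1}$$

By symmetry the same holds at $R_j$.

The number of anchors will be governed by an integer $W$. Until $W$ is fixed, constants in $O(\cdot)$ do not depend on $N$ or $W$. We write $o(1)$ for a quantity that becomes arbitrarily small, uniformly in $N$, when first $\theta$ is taken small and then $W$ large.

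**Lemma 3.2 (Placement of the tokens).** *Let $d(\xi,a)=\|\xi-a\|^b$ with $b\in\{1,2\}$, let $\omega_j=O(\lambda^{bj}/W)$, and fix the anchors. Assume the following whenever all tokens lie within $\lambda^j$ of the points $V_j$ of their levels. The centers $x(w)$, $w\in\Omega$, depend continuously on the tokens, and*

$$|d(x^P(w),a)-d(P,a)|\le M\omega_j$$

*for each token $a$ of level $j$ admissible for $P$, with $M$ independent of $N$ and $W$.*

*Then, for large $W$, the tokens can be placed within $O(\lambda^j/W)$ of their base points so that every excess in (L3) equals $\eta$.*

*Proof.* Put all tokens of a group at one point $a$. For each of its destinations $T$ let

$$\beta_T(a)=\big(d(H_j,a)-d(T,a)\big)/\omega_j.$$

These one or two functions vanish at the base point. Their gradients there are nonzero multiples of the independent vectors $T-H_j$. By the implicit function theorem and scaling, any values $|\beta_T|\le2M+10$ are attained at a point within $O(\lambda^j/W)$ of the base point. This point can be chosen continuously in the values.

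Collect these values for all groups in a vector $\beta$. The gains at the reference states then form a vector $\beta+e(\beta)$, where $e$ is continuous and $\|e\|_\infty\le2M$. The desired gains form a vector $g^*$ with $\|g^*\|_\infty\le10$. Brouwer's theorem gives a fixed point of $\beta\mapsto g^*-e(\beta)$ in the cube $\|\beta\|_\infty\le2M+10$. □

### 3.2 The Lower Bound for KPALM

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $N\ge1$ there are $O(N)$ distinct points of $\mathbb Z^2$ with $O(N)$-bit coordinates, a partition $w(0)$ into $3N+2$ clusters, and a critical point $z^*=(w^*,x(w^*))$. Start KPALM at $(w(0),x(w(0)))$ with arbitrary parameters $\alpha_i(t)>0$.*

*(i) For $t<2^{N-1}$, the iterate $z(t)$ is not critical and $\|w(t)-w^*\|>1/2$.*

*(ii) If the parameters lie in a compact subset of $(0,\infty)$, then $z(t)\to z^*$ and $\sum_t\|w(t+1)-w(t)\|\ge2^{N-3}$.*

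*(iii) For $t<2^{N-1}$, we have $\Psi(z(t))\ge(1+c)\Psi(z^*)$.*

*Proof.* Put $W/b_P$ anchors at each site $P$. Set $\mu=0$, $\kappa=\kappa_0$ and $\omega_j=2\varrho^2\lambda^{2j}/W$. On $\Omega$ the centroids satisfy $x^P(w)=P+O(\|P\|/W)$. Hence Lemma 3.2 gives (L3), and Lemma 3.1 gives (L1) for large $W$.

Differentiating the centroid gives

$$-\frac{\partial}{\partial w^{i'}_P}\|x^P(w)-a^i\|^2=\frac{2\langle a^i-x^P(w),\,a^{i'}-x^P(w)\rangle}{\sum_{i''}w^{i''}_P}.$$

The denominator is $(1+o(1))W/b_P$. If $i$ has level $j$, the inner product is $(1+o(1))\varrho^2\lambda^{2j}$ when $i'$ has the same level. By (3.1), it is $(1+o(1))\kappa\varrho^2\lambda^{2j\pm1}$ when $i'$ has level $j\pm1$. Integrating from $w^\circ$ to $w(t)$ gives (L2), with $q_0=(1+o(1))q^*$ and $q_r=0$ for $r\ge1$.

Now fix $\theta$ and $W$, independently of $N$, and take $\eta=\delta K^{-4N}/2$. There are $O(N)$ points. The gains at the reference states are locally Lipschitz in the data with constant $2^{O(N)}$. For a large constant $M'$, we can therefore move the points to distinct nearby points of $2^{-M'N}\mathbb Z^2$ and keep (L3). This does not affect the estimates proving (L1) and (L2). The conditions are invariant under scaling, so we may multiply the data by $2^{M'N}$.

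Part (i) follows from Lemma 2.1 and Theorem 1. The anchors keep the cluster masses bounded away from zero, so under the hypothesis of (ii) the iterates converge to a critical point. Its assignment lies in $\Omega$, so it is $z^*$ by Proposition 2.1. Theorem 1(iii) completes (ii).

For (iii), work before the final scaling. The function $\Phi(w)=\min_x\Psi(w,x)$ is concave. Take a vertex $w$ of $\Omega$ at which the top token $E$ is at its hub. Repeatedly move one misassigned token entirely to a nearest center and recompute the centroids. This stays in $\Omega$ and strictly decreases $\Phi$, so it ends at $w^*$.

At some step the top token $E$ leaves its hub. The centroid of $H_N$ then moves by at least $\lambda^N/(2W)$, which lowers the objective by at least $\lambda^{2N}/(4W)$. Thus $\Phi(w)\ge\Phi(w^*)+\lambda^{2N}/(4W)$.

For $t<2^{N-1}$, Theorem 1(ii) shows that $w(t)$ is a convex combination of vertices of $\Omega$ with weight above $1/2$ on vertices of this kind. The same descent gives $\Phi\ge\Phi(w^*)$ at the other vertices. By concavity,

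$$\Psi(z(t))\ge\Psi(z^*)+\lambda^{2N}/(8W).$$

Since $\Psi(z^*)=O(\lambda^{2N})$, part (iii) follows. □

## 4 Lower Bound: The Euclidean Norm

Two things change with the Euclidean norm. First, a distant token pulls a center no harder than a near one. We restore the advantage of the upper level by letting each hub move mainly in a direction almost perpendicular to the direction of its own tokens. Second, one Weiszfeld step does not reach the optimal center. This is why (L2) allows $\mu>0$.

Let $P$ be a site of index $j$. Let $n$ and $n'$ be the unit vectors from $P$ toward $V_j$ and $V_{j+1}$, computed at $\theta=0$. For a hub or relay they are independent by (3.1), so there is a unit vector $e$ with

$$\langle n',e\rangle=\lambda\langle n,e\rangle>0.$$

For a sink take $e=n$. Let $e^\perp$ be a unit vector perpendicular to $e$. With small constants $\gamma,\nu>0$, chosen before $\theta$ and $W$, set

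$$\ell_P=\frac{\nu\,b_P\,\lambda^{2j-N}}{\langle n,e\rangle^2},\qquad\omega_j=\frac{\nu\lambda^{2j-N}}{2W}.$$

Put $W$ anchors at each of the four points $P\pm\ell_Pe^\perp$ and $P\pm\gamma\ell_Pe$. Since $j\le N$, a small $\nu$ makes $\ell_P$ less than a quarter of the distance from $P$ to any other site.

**Proposition 4.1 (Response of the Weiszfeld step).** *Suppose the tokens lie within $O(\lambda^j/W)$ of their base points, and $0\le\varepsilon\le\min_P\ell_P/W$. For suitable $\gamma,\theta,W$, independent of $N$, conditions (L1) and (L2) hold with $\kappa=1$ for both of the following updates:*

*(i) the Weiszfeld step, with $\mu=1/(1+\gamma)$;*

*(ii) the exact update $x(t)=x(w(t))$, with $\mu=0$.*

*Proof.* Fix $P$, and write $\ell=\ell_P$ and $\mu=1/(1+\gamma)$. Use the basis $(e,e^\perp)$. The Weiszfeld map is

$$\mathcal T(w,\xi)=\xi-\frac{\nabla F(\xi)}{L(\xi)},\qquad F(\xi)=\sum_iw^i_P\,d(\xi,a^i),\qquad L(\xi)=\sum_i\frac{w^i_P}{d(\xi,a^i)}.$$

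The gradients of the anchor terms cancel at $P$. On any disc of radius $O(\ell/W)$ about $P$, we therefore have $\nabla F=O(1)$ and

$$\nabla^2F=\frac{2W}{\ell}\big(\mathrm{diag}(1,1/\gamma)+o(1)\big),\qquad L=(1+o(1))L_0,\qquad L_0=\frac{2W}{\ell(1-\mu)}.$$

Also $\nabla L/L^2=O(1/W)$. Consequently

$$\partial_\xi\mathcal T=\Lambda+o(1),\qquad\frac{\partial\mathcal T}{\partial w^i_P}=\frac{a^i-\mathcal T}{L\,d(\xi,a^i)}=\frac{n_i+o(1)}{L_0}.\tag{4.1}$$

Here $\Lambda=\mathrm{diag}(\mu,1-\mu)$, and $n_i$ is $n$ or $n'$ according to the level of token $i$. We take $\gamma<1$, so that $\mu>1-\mu$.

We have $\mathcal T(w,P)-P=O(\ell/W)$ and $\|\partial_\xi\mathcal T\|\le\mu^{0.9}<1$. Thus all the maps $\mathcal T(w,\cdot)$, $w\in\Omega$, are contractions of one disc of radius $O(\ell/W)$. Their fixed points are the optimal centers $x^P(w)$. All centers in a history stay in these discs, and (L1) follows from Lemma 3.1.

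(i) Subtract the equation $x^P(w^\circ)=\mathcal T(w^\circ,x^P(w^\circ))$ from the center update. Integrate (4.1) along the segment between the two arguments, and iterate backward in time. The gradient of $d(\cdot,a^i)$ on the disc is $-n_i+o(1)$. We obtain the identity in (L2) with

$$q_r=\frac{1}{L_0\omega}\big\langle n_i+o(1),\;J_tJ_{t-1}\cdots J_{t-r+1}(n_{i'}+o(1))\big\rangle.\tag{4.2}$$

Here every $J_t=\Lambda+o(1)$, and $\omega$ is the unit of the level of $i$. The factor $1/(L_0\omega)$ takes finitely many values, independent of $N$ and $W$.

By the choice of $e$ and $\ell$, expression (4.2) without its $o(1)$ terms equals

$$q^*(1-\mu)\mu^r+\frac{\ell}{2W\omega}(1-\mu)^{r+1}\langle n_i,e^\perp\rangle\langle n_{i'},e^\perp\rangle.\tag{4.3}$$

The second term is nonnegative. This is clear for equal levels. For different levels,

$$\langle n,e^\perp\rangle\langle n',e^\perp\rangle=\kappa_0-\langle n,e\rangle\langle n',e\rangle\ge\kappa_0-1/\lambda>0.$$

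The sum of the second term over $r$ is at most an absolute constant times $\gamma$. Fix $\gamma$ so that this sum is below $10^{-5}$.

The bound $\|J_t\|\le\mu^{0.9}$ gives $|q_r|\le\Gamma\mu^{0.9r}$. For each fixed $r$, (4.2) differs from (4.3) by $o(1)$. These two facts give the summed estimate in (L2).

It remains to bound $q_r$ from below. Choose a closed cone around the ray through $e$, so narrow that $n_i$ has a positive inner product with all its nonzero vectors. Since $\mu>1-\mu$ and $\langle n_{i'},e\rangle>0$, the vector $\Lambda^{r_0}n_{i'}$ lies in the interior of this cone for some fixed $r_0$.

Every matrix close enough to $\Lambda$ maps the cone into itself and multiplies first coordinates in it by at least $\mu^{1.1}$. Hence $q_r\ge\Gamma^{-1}\mu^{1.1r}$ for $r\ge r_0$, after enlarging $\Gamma$. For $r<r_0$ the same bound follows from the positivity of (4.3).

(ii) Implicit differentiation gives $\partial x^P(w)/\partial w^{i'}_P=(\nabla^2F)^{-1}(n_{i'}+o(1))$. Thus only $q_0$ is nonzero. It equals the sum of (4.3) over $r$ up to $o(1)$, and this sum lies in $[q^*,q^*+10^{-5}]$. □

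**Theorem 3.** *For every $N\ge1$ there are $O(N)$ distinct points of $\mathbb Z^2$ with $O(N)$-bit coordinates, and partitions $w(0),w^*$ into $3N+2$ clusters, with the following property. Let $0<\varepsilon\le1$, and start ε-KPALM at $(w(0),x(w(0)))$ with arbitrary parameters $\alpha_i(t)>0$.*

*(i) For $t<2^{N-1}$, the iterate $z(t)$ is not critical and $\|w(t)-w^*\|>1/2$.*

*(ii) If the parameters lie in a compact subset of $(0,\infty)$, then $z(t)\to(w^*,x(w^*))$ and $\sum_t\|w(t+1)-w(t)\|\ge2^{N-3}$.*

*Proof.* Choose $\eta=2^{-O(N)}$ small enough for Theorem 1 under both updates of Proposition 4.1. The contraction argument above needs only that the tokens lie within $\lambda^j$ of $V_j$. It shows that $x^P(w)$ depends continuously on the tokens and that $x^P(w)-P=O(\ell_P/W)$. Thus Lemma 3.2 applies with $b=1$ and calibrates the tokens for $\varepsilon=0$.

All the quantities $\ell_P$ and $\omega_j$ lie between $2^{-O(N)}$ and $2^{O(N)}$. By the Hessian estimate, the gains at the reference states are locally Lipschitz in the data and in $\varepsilon$, with constant $2^{O(N)}$. For a large constant $M'$, we can therefore move the points to distinct nearby points of $2^{-M'N}\mathbb Z^2$ so that (L3) holds for all $0\le\varepsilon\le2^{-M'N}$. The estimates of Proposition 4.1 are unaffected.

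Multiply the data and $\varepsilon$ by $2^{M'N}$. Conditions (L1)–(L3) now hold for all $0\le\varepsilon\le1$. Both claims follow as in Theorem 2. □

## 5 Back to Hard Assignments

Theorem 1 uses nothing about the assignment step except monotonicity. It therefore also covers the classical methods and their asynchronous variants.

**Corollary 5.1.** *Consider any method that repeatedly moves mass of any chosen points to centers that are no farther, and then recomputes the optimal centers. From the starting partitions above, it needs at least $2^{N-1}$ iterations to reach a stable assignment in each of these settings:*

*(i) the dataset of Theorem 2, with the squared Euclidean distance;*

*(ii) the dataset of Theorem 3, with the unsmoothed Euclidean distance.*

*Proof.* Such steps are monotone. Conditions (L1)–(L3) were verified for centroids in Theorem 2. For geometric medians they were verified in Proposition 4.1(ii) and Theorem 3, with $\varepsilon=0$. Apply Theorem 1. □

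Part (i) includes k-means, for which it recovers Vattani's $2^{\Omega(m)}$ bound, and the single-point variant of Har-Peled and Sadri [5] under every order of the points. Part (ii) shows that Cooper's method can take $2^{\Omega(m)}$ iterations on $m$ unweighted points in the plane.
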